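# WHEN RECONSTRUCTION PRETRAINING LEARNS THE TASK PRIOR: A SQUARE-ROOT LAW FOR INVERSE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for in-context inverse linear regression are pretrained to reproduce the responses of underdetermined linear systems. The pseudoinverse minimizes this reconstruction loss and ignores the task prior, yet trained networks are observed to learn the prior. We show that finite depth suffices to produce this effect, and we determine exactly when it does. We consider all networks that access a Gaussian design through $L$ rounds of matrix–vector products, with arbitrary computation in between. In high dimensions the loss has an essentially unique minimizer, which we identify for a broad class of priors. Its null-space component is an average of the optimal *supervised* estimators of depths $0,\dots,L$. Consequently, for rank-$r$ tasks in dimension $d$, reconstruction pretraining recovers the task at low noise above context length $\sqrt{rd}$ and fails below it. The supervised threshold is $r$. We also find a second transition at $(rd^2)^{1/3}$, and a power law for the harm that broader pretraining does to networks that are linear in the responses.

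## 1 Introduction

In inverse linear regression (ILR), a learner sees a context $Y=Xw+\varepsilon$ with $n$ examples and estimates $w\in\mathbb R^d$, where $n<d$. The component of $w$ in $\ker X$ has to come from a prior. Lu & Yu (2025) and Anonymous (2027) pretrain transformers for this problem by minimizing

$$\mathcal L(\hat w)=\mathbb E\,\ell(\hat w),\qquad \ell(\hat w)=\tfrac1n\|X\hat w(X,Y)-Y\|^2. \tag{1}$$

This loss uses neither task vectors nor held-out examples. Lu & Yu find that the trained network nevertheless learns the prior. Anonymous (2027) finds that off-support source tasks degrade it well before the eigengap threshold of their spectral estimator, and leaves a theory of trained networks open.

The first observation needs an explanation. The loss (1) does not see $\ker X$, and the minimum-norm least-squares estimate (mLSE) $X^\dagger Y$ makes it zero. A network of depth $L$, however, cannot compute $X^\dagger Y$ exactly. Generic iterations reduce the loss like $(n/d)^L$, while iterations that exploit a rank-$r$ prior reduce it like $(r/n)^L$. Training may therefore select the prior because it speeds up the solution of the system. We prove an exact form of this competition.

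**Informal main result.** Let $v_j$ be the best supervised estimator of depth $j$, and let $m_j^0$ be its squared error in the limit of zero noise. Every deep minimizer of (1) satisfies

$$\hat w\;\approx\;X^\dagger Y+P_{\ker X}\sum_{j=0}^L\pi_jv_j , \tag{2}$$

where $\pi$ is a probability vector. At low noise, $\pi_j$ is proportional to $(n/d)^j/m_j^0$ up to bounded factors. The task is recovered if and only if

$$\sum_{j\ge0}\frac{(n/d)^j}{m_j^0}=\infty . \tag{3}$$

Table 1 gives the resulting regimes for a Gaussian prior on a subspace.

**Table 1:** Deep trained networks have squared error of order $\varphi(\sigma^2)$, where $\sigma^2$ is the noise variance. Here $r<n<d$ grow proportionally and $\theta=\lim\log(n^2/rd)/\log(n/r)$. The Bayes risk has order $\sigma^2$ in every row.

| Context length | Exponent | $\varphi(\tau)$ |
|---|---|---|
| $n<\sqrt{rd}$ | $\theta<0$ | $1$ |
| $n=\sqrt{rd}$ | $\theta=0$ | $1/\log^2(1/\tau)$ |
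| $\sqrt{rd}<n<(rd^2)^{1/3}$ | $0<\theta<1/2$ | $\tau^{2\theta}$ |
| $n=(rd^2)^{1/3}$ | $\theta=1/2$ | $\tau\log(1/\tau)$ |
| $n>(rd^2)^{1/3}$ | $\theta>1/2$ | $\tau$ |

**Main contributions.**

1. *Exact minimizers.* At every depth we find the minimal reconstruction loss, its minimizer, and the minimizer's coefficient error (Theorem 5). The networks may be nonlinear and the prior non-Gaussian.
2. *Sharp thresholds.* We prove criterion (3) and the rates in Table 1 (Theorem 7 and Corollary 8).
3. *Broader pretraining.* For $0<\theta<1/2$, a small fraction $\nu$ of off-support tasks gives response-linear networks a target excess risk of order $(\nu+\sigma^2)^{2\theta}$. Unrestricted networks suffer no negative transfer from these tasks (Theorem 9).

**Scope.** The results concern population minimizers as $n\to\infty$ at fixed depth. Our class contains unrolled first-order solvers and linear transformers that keep the covariates fixed. The transformers in the two papers above also rewrite and normalize $X$. We analyze their objective, but not their exact architecture.

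### 1.1 Related Work

**In-context regression.** Linear transformers can implement preconditioned gradient methods (Ahn et al., 2023). Letey et al. (2026) analyze task mismatch under a query-prediction loss. Closest to our question are the experiments of Lu & Yu (2025) and the spectral theory of Anonymous (2027), whose target and source model we use.

**Learning from incomplete measurements.** Because the pseudoinverse minimizes (1), self-supervised methods usually change the loss. They use measurement splitting (Yaman et al., 2020), equivariance (Chen et al., 2021), or consistency across operators (Tachella et al., 2022). Tamir et al. (2019) report empirical success with an unrolled network and a measurement-domain loss. Walder et al. (2026) remark that the hypothesis class constrains the null-space component in practice. We know of no earlier theorem that determines this component.

**First-order methods.** Approximate message passing (AMP; Donoho et al., 2009) is described by state evolution (Bayati & Montanari, 2011; Berthier et al., 2020). Bayes AMP minimizes *coefficient* error among first-order methods (Celentano et al., 2020; Montanari & Wu, 2022), and supervised unrolled networks can learn it (Karan et al., 2024). Proposition 3 is a version of this known optimality, adapted to our class. Without a prior, average-case rates for residual minimization are also known (Pedregosa & Scieur, 2020; Paquette & Trogdon, 2023). Our proofs use Gaussian conditioning (Bolthausen, 2014). They also use ideas from bidiagonal matrix models (Dumitriu & Edelman, 2002) and from reductions of adaptive queries to Krylov spaces (Chewi et al., 2023).

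## 2 Setup and Bayesian Formulation

Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ with fixed $\sigma>0$. The variables $X,w,\varepsilon$ are independent, and $d/n\to\gamma\in(1,\infty)$. Put $A=X/\sqrt n$ and $y=Y/\sqrt n$, so that $\ell(\hat w)=\|y-A\hat w\|^2$. From now on, $a\approx b$ means that $\|a-b\|\to0$ in probability, in operator norm for matrices.

**Definition 1 (Networks and training).** A network of *depth* $L$ and *width* $k$ runs rounds $j=0,\dots,L-1$. In each round it first chooses at most $k$ right queries $v\in\mathbb R^d$ and receives $Av$. It then chooses at most $k$ left queries $u\in\mathbb R^n$ and receives $A^\top u$. After the last round it outputs $\hat w$.

Queries and output are arbitrary Borel functions of $y$ and the earlier answers. These functions may depend on $n$ and on the prior, while $L$ and $k\ge2$ are fixed. The network is *trained* if $\mathcal L(\hat w)$ is within $o(1)$ of the infimum over all networks of its depth and width.

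The prior enters through the difficulty of denoising it. Let $g_\kappa=w+\sqrt{\kappa/n}\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $w$. Set $g_\infty=0$, which represents no observation.

**Assumption 2 (Denoising curve).** We have $\sup_n\mathbb E\|w\|^4<\infty$, and there is a continuous nondecreasing function $\mathsf M:(0,\infty]\to(0,\infty)$ with the following properties.

(i) *Attainment.* For each $\kappa\le\infty$ there are maps $\eta_\kappa$ with $\|\eta_\kappa(g_\kappa)-w\|^2\approx\mathsf M(\kappa)$. Their Lipschitz constants and $\|\eta_\kappa(0)\|$ are bounded in $n$.

(ii) *Optimality.* For each $\kappa<\infty$ and $\epsilon>0$ there is $c>0$ such that, for large $n$, every Borel $\eta$ satisfies
$$\Pr\big(\|\eta(g_\kappa)-w\|^2\le\mathsf M(\kappa)-\epsilon\big)\le e^{-cn}.$$

Appendix A.4 verifies this for the Gaussian priors used below, and for sparse Bernoulli–Gaussian and bounded product priors.

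### 2.1 The supervised benchmark

Define the state evolution

$$m_0=\mathsf M(\infty),\qquad \kappa_j=m_j+\sigma^2,\qquad m_{j+1}=\mathsf M(\kappa_j). \tag{4}$$

Put $\omega_0=0$ and $\omega_j=m_j/\kappa_{j-1}$ for $j\ge1$. Bayes AMP starts from $v_0=\eta_\infty(0)$ and iterates

$$z_j=y-Av_j+\omega_jz_{j-1},\qquad v_{j+1}=\eta_{\kappa_j}(v_j+A^\top z_j). \tag{5}$$

**Proposition 3 (Supervised optimum).** *Under Assumption 2, $\|v_j-w\|^2\approx m_j$. Every depth-$j$ network satisfies $\|\hat w-w\|^2\ge m_j-o_P(1)$.*

## 3 Population Minimizers of the Reconstruction Loss

We first describe the minimizer, and then state the inequality that makes it unique. Proofs are in Appendix A.

Define $p_j=\prod_{i=0}^j m_i/\kappa_i$, with $p_{-1}=1$, and

$$\delta_j=\frac{p_{j-1}}{\kappa_j},\qquad \beta_j=\sum_{i=0}^j\delta_i,\qquad T_j=\gamma T_{j-1}+\beta_j+p_j\beta_{j-1}, \tag{6}$$

with $T_{-1}=\beta_{-1}=0$. At low noise, $\delta_j$ is close to the supervised precision $1/m_j$. For $a=1,2$, let

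$$S_{a,L}=\sum_{j=0}^L\gamma^{-aj}\delta_j .$$

**Definition 4 (Reconstruction iteration).** Starting from zero at index $-1$, set

$$\begin{aligned}
s_j&=v_j+\omega_js_{j-1},\\
c_j&=c_{j-1}+\delta_jv_j+T_{j-1}A^\top(y-Aw^{\rm rec}_{j-1}),\\
T_jw^{\rm rec}_j&=\gamma T_{j-1}w^{\rm rec}_{j-1}+c_j+\delta_j\omega_js_{j-1}.
\end{aligned} \tag{7}$$

Together with (5), this computes $w_L^{\rm rec}$ with depth $L$ and width two.

**Theorem 5 (What reconstruction pretraining learns).** *Fix $L\ge0$, suppose Assumption 2 holds, and let $G_L=\sum_{i=0}^L\gamma^{i/2}$. Constants in $\asymp$ depend only on $\gamma$.*

*(a) Minimal loss and uniqueness. The minimal loss and $\mathcal L(w_L^{\rm rec})$ both converge to $1/T_L\asymp\gamma^{-L}/S_{1,L}$. Every depth-$L$ network satisfies*

$$\ell(\hat w)\ge\frac1{T_L}+\big(G_L^{-2}-o_P(1)\big)\|\hat w-w_L^{\rm rec}\|^2-o_P(1). \tag{8}$$

*Every trained network satisfies $\hat w\approx w_L^{\rm rec}$.*

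*(b) Null-space component. There is a deterministic probability vector $\pi$, with $\pi_j\asymp\gamma^{-j}\delta_j/S_{1,L}$, such that every trained network satisfies*

$$P_{\ker X}\hat w\approx P_{\ker X}\sum_{j=0}^L\pi_jv_j,\qquad
\|(I-P_{\ker X})\hat w-X^\dagger Y\|^2\le\frac{1+o_P(1)}{(\sqrt\gamma-1)^2T_L}. \tag{9}$$

*(c) Coefficient error. Every trained network satisfies $\|\hat w-w\|^2\approx R_L$, where $R_L$ is given explicitly by (23). Moreover, $R_L\ge m_L$ and*

$$R_L+\sigma^2\asymp \frac{S_{2,L}}{S_{1,L}^2}. \tag{10}$$

The conclusions also hold for loss minimizers within any subclass that can express (7). Part (b) shows that added depth need not improve the learned prior. If the weights $\gamma^{-j}\delta_j$ are concentrated at small $j$, an arbitrarily deep network fills the null space with the output of shallow estimators.

### 3.1 A small residual certifies a small error

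**Lemma 6 (Residual certificate).** *For every prior, every depth-$L$ network satisfies*

$$\|\hat w-w\|^2+\sigma^2\le\big(G_L^2+o_P(1)\big)\,\ell(\hat w). \tag{11}$$

Thus a finite-depth network cannot keep its error inside $\ker X$. It reveals a fraction of order at least $(n/d)^L$ of that error to the loss. This lemma does not use Assumption 2.

## 4 The Recovery Threshold

Let $m_0^0=\mathsf M(\infty)$ and $m_{j+1}^0=\mathsf M(m_j^0)$. Deep supervised networks recover $w$ at low noise exactly when $m_j^0\to0$. Reconstruction pretraining needs this convergence to be fast.

**Theorem 7 (Recovery criterion).** *Suppose Assumption 2 holds.*

*(a) If $\sum_j\gamma^{-j}/m_j^0=\infty$, then $\lim_{\sigma\to0}\limsup_{L\to\infty}R_L=0$.*

*(b) If $\sum_j\gamma^{-j}/m_j^0<\infty$, then $\liminf_{\sigma\to0}\inf_LR_L>0$.*

Suppose that $m_j^0\to0$ and that $\mathsf M(\kappa)/\kappa\to\alpha$ as $\kappa\to0$. Then $\alpha n$ is the effective dimension of the prior, in the sense of the MMSE dimension of Wu & Verdú (2011). By the ratio test, recovery holds if $\alpha\gamma<1$ and fails if $\alpha\gamma>1$. The critical context length is therefore the geometric mean of the effective and ambient dimensions.

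For the target family of Anonymous (2027), we obtain rates. Let $\Pi_\star$ be an orthogonal projector of rank $r$, and set

$$\Sigma_0=\Pi_\star/r,\qquad r/n\to\alpha\in(0,1),\qquad \theta=1-\frac{\log\gamma}{\log(1/\alpha)} .$$

**Corollary 8 (Two transitions).** *Let $w\sim\mathcal N(0,\Sigma_0)$, and let $\varphi$ be as in Table 1. For all sufficiently small $\sigma$ and all $L\ge\log(1/\sigma^2)/\log(1/\alpha)$,*
$$R_L\asymp\varphi(\sigma^2),$$
*with constants depending only on $(\alpha,\gamma)$.*

## 5 Broader Pretraining

Now draw a fraction $\nu$ of the pretraining tasks from $\mathcal N(0,\Sigma_s)$, where $\Sigma_s=(b/n)(I-\Pi_\star)$ and $b>0$. The remaining tasks come from $\mathcal N(0,\Sigma_0)$, and family labels are hidden. Let $w_\star$ be the target posterior mean, and define the target excess risk given the design by

$$\mathcal E_0(\hat w\mid X)=\mathbb E_{\rm target}\big[\|\hat w-w_\star\|^2\mid X\big].$$

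Call a network *response-linear* if $\hat w=B(X)Y$ for some matrix $B(X)$.

**Theorem 9 (Negative transfer for trained networks).**

*(a) Response-linear networks. Suppose $\theta<1/2$. Let $\tau=\nu+\sigma^2$ be sufficiently small, and let $L\ge\log(1/\tau)/\log(1/\alpha)$. Let $\hat w$ minimize the pooled loss, up to $o(1)$, among response-linear networks of depth $L$ and width $k$. Then, with probability tending to one,*
$$c\,\varphi(\tau)\le\mathcal E_0(\hat w\mid X)\le C\varphi(\tau),$$
*where $c,C>0$ depend only on $(\alpha,\gamma,b)$.*

*(b) Unrestricted networks. For every $\nu<1$ and $L\ge1$, a network trained on the pooled distribution is also trained on the target distribution. Its limiting target error is the same as at $\nu=0$.*

The population spectral estimator of Anonymous (2027) has zero excess risk for all $\nu<1/(1+\alpha b)$. Part (a) has no such safe interval. For $0<\theta<1/2$ and $\sigma^2\le\nu$, the excess risk has order $\nu^{2\theta}$, which is much larger than $\nu$. The objective causes this amplification: the supervised response-linear network $v_L$ has target risk at most $m_L/(1-\nu)+o(1)=O(\tau)$. The dimension ratios of that paper's transformer experiment give $\theta\simeq0.42$.

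**Remark 10 (Linear transformers).** In part (a), the vectors $v_j,s_j,c_j,w_j^{\rm rec}$ of the optimal iteration all have the form $\Pi_\star A^\top h+(I-\Pi_\star)A^\top h'$ with $h,h'\in\mathbb R^n$. Multiplying such a vector by $A$ is linear attention over the examples, with two heads whose score matrices are $A\Pi_\star A^\top$ and $A(I-\Pi_\star)A^\top$. The optimum is therefore attained by a linear transformer with a bounded number of extra channels per example.

## 6 Conclusion and Limitations

**Conclusion.** At finite depth, the reconstruction loss determines the null-space component of the learned inverse map. Training recovers the task exactly when the prior speeds up inference enough to satisfy (3). Low task dimension relative to the context length does not suffice: the threshold is $r=n^2/d$.

**Limitations.** We assume isotropic Gaussian designs and bounded query width, and we let the dimension grow before the depth. We do not analyze optimization or finite pretraining samples, although (8) converts any excess-loss guarantee into a guarantee for the estimator. The minimizers of architectures that rewrite the design remain open.

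## A Proofs of the Main Theory

**Outline.** We first split the part of the design seen by a network into two triangular pieces, each close to a multiple of an isometry. We then show that $v_j$ is the projection of $w$ onto everything a network can compute at depth $j$. These facts let us verify the normal equations for (7). The thresholds follow from scalar estimates.

### A.1 Triangular decomposition and proof of Lemma 6

Fix a depth-$L$ network, and regard its output as a right query in round $L$. Starting from $\mathcal V_{-1}=\{0\}$ and $\mathcal U_{-1}=\{0\}$, define for $0\le j\le L$

$$\begin{aligned}
\mathcal V_j&=\mathcal V_{j-1}+A^\top\mathcal U_{j-1}+\operatorname{span}\{\text{right queries of round }j\},\\
\mathcal U_j&=\mathcal U_{j-1}+\mathbb Ry+A\mathcal V_j+\operatorname{span}\{\text{left queries of round }j\}.
\end{aligned}$$

These spaces have bounded dimension. After increasing the width, we may assume that the network queries orthonormal bases of their successive increments. In particular, a basis of $\mathcal V_j$ is computable at depth $j$.

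We absorb the noise into an extra coordinate. View $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$, let $\iota$ be the last basis vector, and put

$$\tilde A=[A,\ \varepsilon/(\sigma\sqrt n)],\qquad \tilde w=w+\sigma\iota,\qquad \mathcal W_j=\mathcal V_j+\mathbb R\tilde w,\qquad\mathcal W_{-1}=\{0\}.$$

Then $y=\tilde A\tilde w$, and $\tilde A$ has i.i.d. $\mathcal N(0,1/n)$ entries independent of $w$. Define linear maps $J$ and $K$ by

$$Jq=P^\perp_{\mathcal U_{j-1}}\tilde Aq\quad(q\in\mathcal W_j\ominus\mathcal W_{j-1}),\qquad
Ku=P^\perp_{\mathcal W_j}\tilde A^\top u\quad(u\in\mathcal U_j\ominus\mathcal U_{j-1}),$$

and let them vanish on $\mathcal W_L^\perp$ and $\mathcal U_L^\perp$, respectively.

**Lemma 11 (Triangular decomposition).** *For $f\in\mathcal W_L$, $u\in\mathcal U_L$ and $0\le j\le L$,*

$$\tilde Af=Jf+K^\top f,\qquad \tilde A^\top u=J^\top u+Ku, \tag{12}$$

$$J\mathcal W_j\subset\mathcal U_j,\qquad J^\top\mathcal U_j\subset\mathcal W_j,\qquad K^\top\mathcal W_j\subset\mathcal U_{j-1}. \tag{13}$$

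*Moreover,*

$$J^\top J\approx P_{\mathcal W_L},\qquad K^\top K\approx\gamma P_{\mathcal U_L},\qquad K^\top\iota\approx0. \tag{14}$$

*Proof.* Let $P_j$ and $Q_j$ project onto the increments of $\mathcal W_j$ and $\mathcal U_j$. Let $P_{L+1}$ and $Q_{L+1}$ project onto $\mathcal W_L^\perp$ and $\mathcal U_L^\perp$. Then

$$J=\sum_{j\le L}\sum_{i\ge j}Q_i\tilde AP_j,\qquad K^\top=\sum_{i<j}Q_i\tilde AP_j .$$

Their sum is $\tilde A-Q_{L+1}\tilde AP_{L+1}$, which gives (12). The last two inclusions in (13) follow from the triangular form. The first then follows from (12) and $\tilde A\mathcal W_j\subset\mathcal U_j$.

For (14), condition on $w$. Reveal $\tilde A$ by querying orthonormal bases of the increments in the order $\mathcal W_0,\mathcal U_0,\mathcal W_1,\dots$, starting with $\tilde w/\|\tilde w\|$. Each query is determined by $w$ and the earlier answers. By induction and rotational invariance, the block of $\tilde A$ between the orthogonal complements of the earlier queries remains i.i.d. Gaussian given the past. Hence, for basis vectors $q$ and $u$ of round $j$,

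$$Jq=P^\perp_{\mathcal U_{j-1}}Z_q/\sqrt n,\qquad Ku=P^\perp_{\mathcal W_j}Z_u/\sqrt n . \tag{15}$$

Here, on an enlarged probability space, each $Z$ is a standard Gaussian vector independent of $w$ and of the past. The projections remove boundedly many directions determined by the past, so they change these vectors by $O_P(n^{-1/2})$. There are boundedly many vectors, and the law of large numbers gives (14). □

*Proof of Lemma 6.* The map $N=J^\top K^\top$ sends $\mathcal W_j$ into $\mathcal W_{j-1}$, so $N^{L+1}=0$ on $\mathcal W_L$. Also $\|N\|\le\sqrt\gamma+o_P(1)$. The finite Neumann series gives $\|(I+N)^{-1}\|\le G_L+o_P(1)$ on $\mathcal W_L$. On that space $J^\top\tilde A\approx I+N$, and $\|J\|\le1+o_P(1)$. Therefore

$$\|f\|\le(G_L+o_P(1))\|\tilde Af\|\quad\text{simultaneously for all }f\in\mathcal W_L. \tag{16}$$

Take $f=\tilde w-\hat w$. □

From now on Assumption 2 holds, so $\|w\|=O_P(1)$. Write

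$$\bar e_j=\tilde w-P_{\mathcal V_j}w,\qquad \bar\kappa_j=\|\bar e_j\|^2,\qquad \bar m_j=\bar\kappa_j-\sigma^2 .$$

Then $\mathcal W_j=\mathcal V_j\oplus\mathbb R\bar e_j$ is an orthogonal sum, and $\bar\kappa_j\ge\sigma^2$.

**Lemma 12 (Onsager identity).** *We have $K^\top\bar e_0=0$. For $j\ge1$, $K^\top\bar e_j\approx-(\bar m_j/\bar\kappa_{j-1})J\bar e_{j-1}$.*

*Proof.* The first claim follows from (13). Let $g=\bar e_j-\sigma\iota$, which lies in $\mathbb R^d$ and is orthogonal to $\mathcal V_j$. For $u\in\mathcal U_{j-1}$ we have $A^\top u\in\mathcal V_j$. By (12) and (13),

$$0=\langle\tilde A^\top u,g\rangle=\langle u,\ JP_{\mathcal W_{j-1}}g+K^\top g\rangle .$$

Now $P_{\mathcal W_{j-1}}g=(\bar m_j/\bar\kappa_{j-1})\bar e_{j-1}$, and $K^\top g\approx K^\top\bar e_j$. Both $J\bar e_{j-1}$ and $K^\top\bar e_j$ lie in $\mathcal U_{j-1}$, so the claim follows. □

### A.2 Proof of Proposition 3

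We prove by induction on $j$ that $\|v_j-w\|^2\approx m_j$, and that $\bar m_j\ge m_j-o_P(1)$ for every network. Put $e_j=\tilde w-v_j$. For a network that includes (5), these two claims and Pythagoras give $e_j\approx\bar e_j$. Lemma 12, (12) and (5) then give

$$P_{\mathcal V_j}e_j\approx0,\qquad \|e_j\|^2\approx\kappa_j,\qquad K^\top e_j\approx-\omega_jz_{j-1},\qquad z_j\approx Je_j. \tag{17}$$

We use the following fact twice. Let $Z_1,\dots,Z_N$ be standard Gaussian vectors, each independent of $w$ and of the past. Let each scalar $a_i$ be determined by $w$ and the past before $Z_i$, with $\sum a_i^2=t$ constant. Then $\sum a_iZ_i\sim\mathcal N(0,tI)$, independently of $w$. Indeed, for each $\xi$, the partial sums make $\exp(\mathrm i\langle\xi,\sum a_iZ_i\rangle+\|\xi\|^2\sum a_i^2/2)$ a bounded martingale.

Assume both claims for indices below $j$. For a basis vector $u$ of $\mathcal U_i\ominus\mathcal U_{i-1}$, with $i<j$, define

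$$a_u=\langle u,\tilde A\bar e_i\rangle/\bar\kappa_i .$$

Given $w$, this is known before $u$ is answered. Since $P_{\mathcal W_i}\iota=\sigma\bar e_i/\bar\kappa_i$, equations (12) and (13) give $a_u=\langle J^\top u,\iota\rangle/\sigma=\langle u,J\bar e_{j-1}\rangle/\bar\kappa_{j-1}$. Thus

$$\sum_ua_uu=J\bar e_{j-1}/\bar\kappa_{j-1},\qquad \sum_ua_u^2\approx1/\bar\kappa_{j-1}\le1/\kappa_{j-1}+o_P(1). \tag{18}$$

For $j=0$ the sums are empty, and we set $\kappa_{-1}=\infty$.

*Step 1: attainment.* The case $j=0$ is Assumption 2(i). For $j\ge1$, apply (12), (14), (15), (17) and (18) to the network (5):

$$v_{j-1}+A^\top z_{j-1}\approx w+Kz_{j-1}\approx w+\kappa_{j-1}\sum_ua_uZ_u/\sqrt n .$$

Here $\sum a_u^2\approx1/\kappa_{j-1}$. Truncate the coefficients when their running sum of squares reaches $1/\kappa_{j-1}$, and add one more Gaussian term if it falls short. This changes the right side by $o_P(1)$. By the fact above, $w$ and the modified right side, without its negligible last coordinate, have the law of $(w,g_{\kappa_{j-1}})$. Assumption 2(i) gives $\|v_j-w\|^2\approx m_j$.

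*Step 2: the law of the answers.* Take any depth-$j$ network and process its orthonormal queries one at a time. Let $\mathcal V$ and $\mathcal U$ be the spans of the earlier right and left queries, and put

$$w^\perp=P^\perp_{\mathcal V}w,\qquad \kappa=\|w^\perp\|^2+\sigma^2,\qquad \varrho=P^\perp_{\mathcal U}(y-AP_{\mathcal V}w).$$

Given $w$ and the past, the only information about the block $A'=P^\perp_{\mathcal U}AP^\perp_{\mathcal V}$ is the equation $\varrho=A'w^\perp+P^\perp_{\mathcal U}\varepsilon/\sqrt n$. By Gaussian conditioning, the new part of the next answer has law

$$P^\perp_{\mathcal U}Aq\sim\mathcal N\Big(\frac{\langle w,q\rangle}{\kappa}\varrho,\ \frac1n\Big(1-\frac{\langle w,q\rangle^2}{\kappa}\Big)P^\perp_{\mathcal U}\Big)$$

for a right query $q$. For a left query $u$, we have $a_u=\langle u,\varrho\rangle/\kappa$ and

$$P^\perp_{\mathcal V}A^\top u\sim\mathcal N\Big(a_uw^\perp,\ \frac1n\Big(P^\perp_{\mathcal V}-\frac{w^\perp w^{\perp\top}}{\kappa}\Big)\Big).$$

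Initially, $y\sim\mathcal N(0,(\|w\|^2+\sigma^2)I/n)$.

*Step 3: comparison with a Gaussian channel.* Let $x=(\|w\|^2,\langle w,q_1\rangle,\langle w,q_2\rangle,\dots)$, where the $q_i$ are the right queries, padded with zeros to a fixed length. The quantities $\kappa$, $\varrho$, $a_u$ and $\langle w,q\rangle$ are functions of $x$ and the past answers.

Let $E$ be the event that $\|w\|^2$, $\|y\|$ and $\|A\|$ are at most a constant $D$. On $E$, the vector $x$ lies in the compact convex set $\mathcal X=\{x:\sum_{i\ge1}x_i^2\le x_0\le D\}$. For a fixed $x'\in\mathcal X$, define a law $\mathbb Q_{x'}$ as follows. Draw $w$ from the prior. Generate $y$ and the answers as in Step 2 with $x'$ in place of $x$, but draw the new parts of left answers from $\mathcal N(a_uw^\perp,P^\perp_{\mathcal V}/n)$.

We compare densities on $E$. Removing the rank-one covariance term costs a factor of at most $\sqrt\kappa/\sigma$ per left query. Each remaining log-density is $O(n)$-Lipschitz in $x'$ on $\mathcal X$, since all variances lie between two positive constants divided by $n$. Hence, whenever $\|x'-x\|\le1/n$, the true density is at most a constant times that of $\mathbb Q_{x'}$. Under the same condition, $\sum a_u^2$ changes by $O(1/n)$.

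Fix $\epsilon>0$, and choose $t>1/\kappa_{j-1}$ with $\mathsf M(1/t)>m_j-\epsilon$. Let $F=\{\|\hat w-w\|^2\le m_j-2\epsilon\}$. Summing over a $1/n$-net of $\mathcal X$ and using (18) gives

$$\Pr(F\cap E)\le o(1)+n^{O(1)}\max_{x'}\mathbb Q_{x'}\Big(F,\ \sum_ua_u^2\le t\Big).$$

Under $\mathbb Q_{x'}$, the task enters only through projections of observations $o_u=a_uw+Z_u/\sqrt n$, and $a_u$ depends only on earlier observations. Reveal each $o_u$ in full. Stop before $\sum a_u^2$ would exceed $t$, and add a final observation that makes the sum equal to $t$.

The likelihood of $w$ is then proportional to $\exp(n\langle w,\sum a_uo_u\rangle-nt\|w\|^2/2)$. Thus $t^{-1}\sum a_uo_u$ is sufficient, and by the fact above it is distributed as $g_{1/t}$ given $w$. On $\{\sum a_u^2\le t\}$, the output therefore agrees with a randomized function of $g_{1/t}$. Assumption 2(ii) bounds the maximum above by $e^{-cn}$. Letting $n\to\infty$ and then $D\to\infty$ gives $\Pr(F)\to0$.

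*Step 4: from outputs to spans.* With probability arbitrarily close to one, the coordinates of $P_{\mathcal V_j}w$ in the computable orthonormal basis of $\mathcal V_j$ lie in a fixed ball of bounded dimension. Each point of a finite net of this ball defines a depth-$j$ network. Applying Step 3 to each of them gives $\bar m_j\ge m_j-o_P(1)$. □

### A.3 Proof of Theorem 5

Run an arbitrary depth-$L$ network alongside (5) and (7), and use the spaces of the combined network. Then (17) holds. Since $\sigma^2\delta_j=p_{j-1}-p_j$, we have

$$\kappa_j\delta_j+\sigma^2\beta_{j-1}=1,\qquad \kappa_j\beta_j=1+m_j\beta_{j-1},\qquad m_j\delta_j=p_j .$$

Define three vectors in $\mathcal W_j$ and one in $\mathcal U_j$:

$$\zeta_j=\kappa_j\beta_j\tilde w-s_j,\qquad \chi_j=\beta_j\tilde w-c_j,\qquad f_j=T_j(\tilde w-w_j^{\rm rec}),\qquad \psi_j=\tilde Af_j .$$

All four are zero at index $-1$. By (6), (7) and the scalar identities,

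$$\zeta_j=e_j+\omega_j\zeta_{j-1},\qquad \chi_j=\chi_{j-1}+\delta_je_j-A^\top\psi_{j-1},\qquad f_j=\gamma f_{j-1}+\chi_j+\delta_j\omega_j\zeta_{j-1}. \tag{19}$$

Comparison with (5) gives $\tilde A\zeta_j=z_j$.

*Step 1: the normal equations.* We prove by induction that

$$\text{(i) }\psi_j\approx J\chi_j,\qquad \text{(ii) }\langle\chi_j,\tilde w\rangle\approx1,\qquad \text{(iii) }P_{\mathcal W_{j-1}}\chi_j\approx\chi_{j-1},\qquad \text{(iv) }P_{\mathcal V_j}A^\top\psi_j\approx0. \tag{20}$$

By (i) at $j-1$, which is trivial when $j=0$, we have $\tilde A^\top\psi_{j-1}\approx\chi_{j-1}+K\psi_{j-1}$. The last coordinate of this vector is $\sigma\beta_{j-1}+o_P(1)$, and deleting it gives $A^\top\psi_{j-1}$. So (19) yields

$$\chi_j\approx\delta_je_j+\sigma\beta_{j-1}\iota-K\psi_{j-1}. \tag{21}$$

Apply $K^\top$ and use (14) and (17) to get $K^\top\chi_j\approx-\delta_j\omega_jz_{j-1}-\gamma\psi_{j-1}$. Hence

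$$\psi_j=\gamma\psi_{j-1}+J\chi_j+K^\top\chi_j+\delta_j\omega_jz_{j-1}\approx J\chi_j,$$

which is (i). Since $K^\top\tilde w=0$, equation (21) gives $\langle\chi_j,\tilde w\rangle\approx\delta_j\kappa_j+\sigma^2\beta_{j-1}=1$, which is (ii).

Claim (iii) is trivial for $j=0$. For $j\ge1$, consider $\chi_j-\chi_{j-1}=\delta_je_j-A^\top\psi_{j-1}$. It is asymptotically orthogonal to $\mathcal V_{j-1}$ by (17) and (iv) at $j-1$, and to $\tilde w$ by (ii). The vector $\tilde w$ has norm $O_P(1)$ and distance at least $\sigma$ from $\mathcal V_{j-1}$. This proves (iii).

Finally, (13) gives $P_{\mathcal U_{j-1}}J=JP_{\mathcal W_{j-1}}$ and $P_{\mathcal V_j}K=P_{\mathcal V_j}KP_{\mathcal U_{j-1}}$. The first identity, with (i) and (iii), shows that $P_{\mathcal U_{j-1}}\psi_j\approx\psi_{j-1}$. The second identity and (21) then give

$$P_{\mathcal V_j}A^\top\psi_j\approx P_{\mathcal V_j}(\chi_j+K\psi_{j-1})\approx P_{\mathcal V_j}(\delta_je_j+\sigma\beta_{j-1}\iota)\approx0 .$$

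*Step 2: loss and uniqueness.* We have $\psi_j=T_j(y-Aw_j^{\rm rec})$ and $y=J\tilde w$. By (iv), (i) and (ii),

$$\|\psi_j\|^2\approx T_j\langle\psi_j,y\rangle\approx T_j\langle\chi_j,\tilde w\rangle\approx T_j .$$

Thus $\ell(w_L^{\rm rec})\approx1/T_L$. Let $\Delta=\hat w-w_L^{\rm rec}\in\mathcal V_L$. By (iv),

$$\ell(\hat w)=\ell(w_L^{\rm rec})+\|A\Delta\|^2+o_P(1)\|\Delta\| .$$

Together with (16), this proves (8).

The Lipschitz bounds give $\|w_L^{\rm rec}\|\le C(1+\|A\|)^C(1+\|y\|)$. Hence $\ell(w_L^{\rm rec})$ has bounded second moment, and $\mathcal L(w_L^{\rm rec})\to1/T_L$. By (8) and $\ell\ge0$, every network satisfies $\mathbb E(1/T_L-\ell(\hat w))_+\to0$. The minimal loss therefore converges to $1/T_L$. For a trained network it also follows that $\mathbb E|\ell(\hat w)-1/T_L|\to0$, and (8) gives $\Delta\approx0$.

Since $\beta_j\le T_j-\gamma T_{j-1}\le2\beta_j$, summing geometric series gives $T_j\asymp\gamma^jS_{1,j}$. This completes (a).

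*Step 3: the null space.* Unrolling (19) gives

$$f_L=\sum_{j=0}^L\gamma^{L-j}\chi_j+\sum_{i=0}^Lh_ie_i,\qquad h_i=\sum_{j=i+1}^L\gamma^{L-j}\delta_j\,\omega_{i+1}\cdots\omega_j . \tag{22}$$

Because $\delta_j\omega_j=p_j/\kappa_{j-1}\le\delta_{j-1}$, we have $0\le h_i\le\gamma^{L-i}\delta_i/(\gamma-1)$.

Modulo the range of $A^\top$, the vector $\chi_j$ equals $\sum_{i\le j}\delta_ie_i$. In the same sense, $\tilde w-w_L^{\rm rec}$ equals $\sum_i\pi_ie_i$, where

$$\pi_i=\frac1{T_L}\Big(h_i+\delta_i\sum_{j=i}^L\gamma^{L-j}\Big)\asymp\frac{\gamma^{-i}\delta_i}{S_{1,L}} .$$

Comparing last coordinates shows that $\sum_i\pi_i=1$. Projecting onto $\ker X$ proves the first claim in (9). The second follows from $(I-P_{\ker X})\hat w-X^\dagger Y=A^\dagger(A\hat w-y)$ and the standard limit $\|A^\dagger\|\approx(\sqrt\gamma-1)^{-1}$.

*Step 4: coefficient error.* By (17), $\langle e_i,t\tilde w+v\rangle\approx t\kappa_i$ for bounded $t$ and bounded $v\in\mathcal V_i$. Combining this with (20) and $\|\psi_j\|^2\approx T_j$ gives

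$$\langle\chi_i,\chi_j\rangle\approx T_{i\wedge j},\qquad \langle e_i,\chi_j\rangle\approx\kappa_i\beta_{i\wedge j},\qquad \langle e_i,e_j\rangle\approx\kappa_{i\vee j}.$$

Since $\|f_L\|^2=T_L^2(\|w_L^{\rm rec}-w\|^2+\sigma^2)$, equation (22) yields the limit

$$R_L=\frac1{T_L^2}\sum_{i,j=0}^L\Big(\gamma^{2L-i-j}T_{i\wedge j}+2\gamma^{L-j}h_i\kappa_i\beta_{i\wedge j}+h_ih_j\kappa_{i\vee j}\Big)-\sigma^2 . \tag{23}$$

The first of the three sums has order
$$\sum_i\gamma^{2(L-i)}T_i\asymp\gamma^{2L}\sum_i\gamma^{-i}S_{1,i}\asymp\gamma^{2L}S_{2,L}.$$
Since $\delta_j\kappa_j\le1$, the third is at most $2\sum_ih_i\sum_{j\ge i}h_j\kappa_j\le C\gamma^{2L}S_{2,L}$. The middle sum is nonnegative and, by Cauchy–Schwarz, at most the total of the other two. This proves (10). Proposition 3 gives $R_L\ge m_L$. □

### A.4 Priors that satisfy Assumption 2

Suppose that, in some orthonormal basis, $w_i=\xi_i/\sqrt n$ with independent $\xi_i$. Suppose also that each of finitely many laws $\mu_a$ occurs $(\alpha_a+o(1))n$ times, with $\alpha_a>0$. Each law is Gaussian, Bernoulli–Gaussian or bounded, and at least one is nondegenerate. Put

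$$\mathsf M(\kappa)=\sum_a\alpha_a\,\mathbb E_{\mu_a}\operatorname{Var}(\xi\mid\xi+\sqrt\kappa Z).$$

This function is positive, continuous and nondecreasing on $(0,\infty]$. The derivative of a scalar posterior mean is the posterior variance divided by $\kappa$, which is bounded for these laws. Part (i) follows from the law of large numbers.

For (ii), let $g_i=\xi_i+\sqrt\kappa Z_i$ and $\Gamma_{i,t}=\sup_x\mathbb E[e^{-t(\xi_i-x)^2}\mid g_i]$. Conditional independence and Markov's inequality give

$$\Pr\big(\|\eta(g_\kappa)-w\|^2\le\mathsf M(\kappa)-\epsilon\big)\le e^{tn(\mathsf M(\kappa)-\epsilon)}\prod_i\mathbb E\Gamma_{i,t}.$$

The functions $x\mapsto\mathbb E[(1-e^{-t(\xi_i-x)^2})/t\mid g_i]$ are continuous on $[-\infty,\infty]$ and increase as $t\downarrow0$. By compactness, their minima $(1-\Gamma_{i,t})/t$ increase to $\operatorname{Var}(\xi_i\mid g_i)$. By monotone convergence, the product is at most $e^{-tn(\mathsf M(\kappa)-\epsilon/2)}$ for a small fixed $t$ and large $n$. □

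### A.5 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* Monotonicity and continuity of $\mathsf M$ give $m_j\ge m_j^0$, and $m_j\to m_j^0$ as $\sigma\to0$. Hence $\delta_j\le1/m_j^0$ and $\delta_j\to1/m_j^0$.

If the series diverges, Fatou's lemma gives $S_{1,\infty}\to\infty$ as $\sigma\to0$. Since $S_{2,L}\le S_{1,L}$, equation (10) gives $R_L\le C/S_{1,L}$, which proves (a). If the series has a finite sum $S$, then (10) gives $R_L+\sigma^2\ge c/(\kappa_0S^2)$ for every $L$, which proves (b). □

Corollary 8 is the case $\nu=0$ of the next lemma.

**Lemma 13 (Rates for the pooled Gaussian prior).** *Let $w\sim\mathcal N(0,\bar\Sigma_\nu)$, where $\bar\Sigma_\nu=(1-\nu)\Sigma_0+\nu\Sigma_s$. Let $\tau=\nu+\sigma^2$ be sufficiently small, and let $L\ge\log(1/\tau)/\log(1/\alpha)$. Then $m_L\asymp\tau$ and $R_L\asymp\varphi(\tau)$. If $\theta<1/2$, then also $S_{1,L}^{-2}\asymp\varphi(\tau)$. Constants depend only on $(\alpha,\gamma,b)$.*

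*Proof.* With $s=(1-\nu)/\alpha$, the denoising curve is

$$\mathsf M(\kappa)=\alpha\frac{s\kappa}{s+\kappa}+(\gamma-\alpha)\frac{\nu b\kappa}{\nu b+\kappa}.$$

The inequality $\mathsf M(\kappa)\le\alpha\kappa+\gamma b\nu$ gives $\kappa_j\le C(\alpha^j+\tau)$. We have three lower bounds.

- Keeping only the first term gives $1/m_{j+1}\le1/(\alpha m_j)+1/(1-\nu)$, so $m_j\ge c\alpha^j$.
- For small $\nu>0$ we have $s\ge\nu b$, so $\mathsf M(\kappa)\ge\gamma\nu b\kappa/(\nu b+\kappa)$. By induction, $m_j\ge(\gamma-1)\nu b$.
- Monotonicity gives $m_j\ge\mathsf M(\sigma^2)\ge c\sigma^2$.

Thus $m_j\asymp\kappa_j\asymp\alpha^j+\tau$.

Let $j_*=\lfloor\log(1/\tau)/\log(1/\alpha)\rfloor$. For $j\le j_*$,
$$1\le 1/p_j\le\exp\Big(\sum_{i\le j_*}\sigma^2/m_i\Big)\le C,$$
so $\delta_j\asymp\alpha^{-j}$. For $j>j_*$ we have $\delta_j\le C/\tau$. Since $\gamma=\alpha^{\theta-1}$, it follows that

$$S_{1,L}\asymp\sum_{j\le j_*}\alpha^{-\theta j},\qquad S_{2,L}\asymp\sum_{j\le j_*}\alpha^{-(2\theta-1)j}.$$

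The sum $\sum_{j\le j_*}\alpha^{-xj}$ has order $1$, $\log(1/\tau)$ or $\tau^{-x}$ according as $x$ is negative, zero or positive. Substitution in (10) gives $R_L+\sigma^2\asymp\varphi(\tau)$, and also gives the claim about $S_{1,L}$. Finally, $R_L\ge m_L\ge c\sigma^2$ implies $R_L\asymp R_L+\sigma^2$. □

### A.6 Proof of Theorem 9

*(a)* The loss of a response-linear network depends on the prior only through its second moment. The pooled loss therefore equals the loss under $\mathcal N(0,\bar\Sigma_\nu)$. For this prior $v_0=0$ and the denoisers are linear, so $w_L^{\rm rec}$ is response-linear. Hence $\hat w=B(X)Y$ is trained for this Gaussian prior, and Theorem 5 applies.

Put $H=I-B(X)X$. The conditional risks under the pooled Gaussian prior and the target prior are

$$\bar{\mathcal R}=\operatorname{tr}(H\bar\Sigma_\nu H^\top)+\sigma^2\|B\|_F^2,\qquad \mathcal R_0=\operatorname{tr}(H\Sigma_0H^\top)+\sigma^2\|B\|_F^2 .$$

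Under the pooled Gaussian prior, $w-\hat w$ is centered Gaussian given $X$, so $\mathbb E[\|w-\hat w\|^4\mid X]\le3\bar{\mathcal R}^2$. By the Paley–Zygmund inequality, $\|w-\hat w\|^2\ge\bar{\mathcal R}/2$ with conditional probability at least $1/12$. Since $\|w-\hat w\|^2\approx R_L$, the event $\{\bar{\mathcal R}\le3R_L\}$ has probability tending to one. On this event, Lemma 13 gives

$$\mathcal R_0\le\bar{\mathcal R}/(1-\nu)\le C\varphi(\tau).$$

For the lower bound, (22), (20)(ii) and (17) give

$$\langle w-\hat w,w\rangle\approx\frac1{T_L}\Big(\sum_j\gamma^{L-j}+\sum_ih_i\kappa_i\Big)-\sigma^2\ \ge\ \frac{c}{S_{1,L}}-\sigma^2 .$$

On $\{\bar{\mathcal R}\le3R_L\}$ the left side has bounded second moment. Its conditional mean $\operatorname{tr}(H\bar\Sigma_\nu)$ therefore converges in probability to the same limit. By Cauchy–Schwarz and $\operatorname{tr}\Sigma_0=1$,

$$\operatorname{tr}(H\bar\Sigma_\nu)\le\sqrt{\mathcal R_0}+\sqrt{\nu\operatorname{tr}(\Sigma_s)\,\bar{\mathcal R}} .$$

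Lemma 13 now gives
$$\sqrt{\mathcal R_0}\ge(c-C\sqrt\tau)\sqrt{\varphi(\tau)}-\tau-o_P(1).$$
For $\theta<1/2$ we have $\tau=o(\varphi(\tau))$. Thus $\mathcal R_0\asymp\varphi(\tau)$ for small $\tau$, with probability tending to one.

It remains to subtract the conditional Bayes risk. This is at most the risk $\sigma^2\operatorname{tr}[(U^\top X^\top XU)^{-1}]$ of least squares on the target subspace, where $U$ is an orthonormal basis of that subspace. The latter converges in probability to $\sigma^2\alpha/(1-\alpha)=O(\tau)$, which is negligible compared with $\varphi(\tau)$.

*(b)* Write the pooled loss as $(1-\nu)\mathcal L_0+\nu\mathcal L_s$. Theorem 5 gives limiting minimal values $1/T_L^{(0)}$ and $1/T_L^{(s)}$ for the two families separately. Both priors are centered, so both optimal networks use only $A^\top y$ in their first round.

By Step 1 of Appendix A.2, under either family $A^\top y\approx w+\|y\|Z/\sqrt n$, with $Z$ standard Gaussian and independent of $w$. The statistic
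$$\|\Pi_\star A^\top y\|^2-\alpha\|y\|^2$$
therefore tends to $1$ on target tasks and to $0$ on source tasks. Threshold it at $1/2$ and continue with the corresponding optimal network. The resulting network has depth $L$ and width two. By the moment bound in Step 2 of Appendix A.3, it attains both minimal values.

Since $\nu<1$, any network trained on the pooled distribution must then satisfy $\mathcal L_0\to1/T_L^{(0)}$. It is thus trained on the target distribution, and Theorem 5(c) gives its error. □
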